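# A SHORT PROOF OF ALTMAN'S LAGRANGE MULTIPLIERS THEOREM FOR LOCALLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## Introduction

Altman [1] extended the multiplier rule to a constraint $Px=0$, where $P$ acts between complete locally convex metric spaces. In his theorem $P$ is twice continuously differentiable and its derivative at the minimum point is onto. The Newton direction of $P$, and the second derivative along that direction, are bounded in terms of $Px$. The bound on the direction is linear in the lowest seminorm, and the functional to be minimized is differentiable with respect to that seminorm.

The difficulty lies in producing exact solutions of $Px=0$ close to approximate ones. In [1] they are obtained by quoting the diagonal method of contractor directions [2]. This is a damped Newton iteration whose $n$-th step is fitted to the seminorms of index at most $n$, and it requires a growth condition on the constants of the problem.

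We show that the fitting can be dispensed with. If the $n$-th step length is $1/(n+1)$, a single inequality holds in all seminorms from the first step on. The identity $\sum 1/(n(n+1))=1$ then bounds both the residual and the distance travelled. The diagonal procedure and its auxiliary parameter disappear, and so does the growth condition. We thus obtain Altman's theorem with one hypothesis fewer. The iteration is treated in full in the Appendix. The only results taken for granted are Taylor's formula and the open mapping theorem.

## 1. Existence of tangent directions

Throughout, $X$ and $Y$ are real Fréchet spaces, each with its topology given by seminorms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$. Fix $x_0\in X$ and $r>0$, and write
$$U_0=\{x\in X:\ \|x-x_0\|_0<r\}.$$

The mapping $P\colon X\to Y$ is continuous, and twice continuously Fréchet differentiable on $U_0$. We use only two consequences of differentiability. Each $P'(x)$ is a continuous linear operator. The curve $t\mapsto P(x+tv)$ is of class $C^2$ as long as $x+tv\in U_0$, with derivatives $P'(x+tv)v$ and $P''(x+tv)(v,v)$.

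**DEFINITION 1.1** (cf. [1]). Let $Px_0=0$. A vector $v\in X$ is a *tangent direction at $x_0$* if for all sufficiently small $|t|$ one can choose $\eta(t)\in X$ so that
$$P\big(x_0+tv+\eta(t)\big)=0,\qquad \|\eta(t)\|_0=o(|t|)\quad\text{as } t\to0 .$$

We suppose that to every $x\in U_0$ there corresponds a vector $h=h(x)\in X$ subject to the following conditions. The constants, the integers $p(k)$ and the functions $B_k$ do not depend on $x$.

(i) $P'(x)h=-Px$.

(ii) For $k=0,1,\dots$,
$$\|h\|_k\le B_k\big(\|Px\|_{k+p(k)}\big).\tag{1.1}$$
Here $p(k)\ge0$ is an integer, and $B_k$ is continuous and increasing on $[0,\infty)$, with $B_k(0)=0$ and $\int_0^1 s^{-1}B_k(s)\,ds<\infty$. Moreover $B_0(s)=Cs$ with $C>0$. We write $p=p(0)$.

(iii) There are constants $C_i>0$ such that, for $i=0,1,\dots$,
$$\|P''(x+th)(h,h)\|_i\le C_i\|Px\|_i\qquad\text{whenever } 0\le t\le1,\ x+th\in U_0.\tag{1.2}$$

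**THEOREM 1.1.** *Assume* (i)–(iii) *and $Px_0=0$. Then every $v$ in the kernel of $P'(x_0)$ is a tangent direction at $x_0$.*

*Proof.* Let $z=x_0+tv$. Since $Px_0=0$ and $P'(x_0)v=0$, we have $\|Pz\|_p=o(|t|)$. Also $\|z-x_0\|_0\to0$, so Theorem 1 of the Appendix applies to $z$ when $|t|$ is small. It gives a zero $z^*$ of $P$ with $\|z^*-z\|_0\le K\|Pz\|_p$, where $K$ is independent of $t$. Take $\eta(t)=z^*-z$. ∎

The existence of tangent directions in Banach spaces is due to Lusternik (see [7]). Altman [1, Theorem 1.1] obtained the statement above under the further assumption
$$\sum_{n=0}^\infty 1\Big/\max_{0\le i\le n}C_i=\infty,\tag{1.3}$$
and its deduction from an existence theorem follows his. Condition (1.3) is not used in this paper.

## 2. The Lagrange multipliers theorem

Consider a functional $F\colon U_0\to\mathbb R$ which has a constrained minimum at $x_0$:
$$Px_0=0,\qquad F(x_0)\le F(x)\quad\text{for all } x\in U_0 \text{ with } Px=0.\tag{2.1}$$
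As in [1], the differentiability required of $F$ is the following.

(a) There is a linear functional $F'(x_0)$, continuous with respect to $\|\cdot\|_0$, such that for each $v\in X$
$$\frac{F(x_0+tw)-F(x_0)}{t}\to F'(x_0)v\qquad\text{as } t\to0,\ \|w-v\|_0\to0.\tag{2.2}$$

**THEOREM 2.1.** *Let $P$ satisfy* (i)–(iii), *let $P'(x_0)$ map $X$ onto $Y$, and let $F$ satisfy* (a) *and* (2.1). *Then there is a continuous linear functional $l$ on $Y$ with*
$$F'(x_0)x=l\big(P'(x_0)x\big)\qquad\text{for all } x\in X.\tag{2.3}$$
*In particular, when $F'(x_0)$ is a Fréchet derivative, the Lagrange function $\Phi=F-l\circ P$ satisfies $\Phi'(x_0)=0$.*

*Proof.* Write $A=P'(x_0)$ and let $Av=0$. Take $\eta(t)$ from Theorem 1.1 and put $w=v+\eta(t)/t$, so that $\|w-v\|_0\to0$ as $t\to0$. For small $t\ne0$ the point $x_0+tw$ is a zero of $P$ in $U_0$. The numerator in (2.2) is therefore nonnegative. Letting $t\to0$ from each side, we get $F'(x_0)v=0$.

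Thus $F'(x_0)$ vanishes on the kernel of $A$. Since $A$ is onto, the formula $l(Ax)=F'(x_0)x$ defines a linear functional on $Y$. By the open mapping theorem, a continuous linear operator from one Fréchet space onto another carries open sets to open sets [9, Corollary 2.12]. Hence
$$\{y:\ |l(y)|<1\}=A\big(\{x:\ |F'(x_0)x|<1\}\big)$$
is open, and $l$ is continuous. The last assertion follows from $(l\circ P)'(x_0)=l\circ A$. ∎

The passage from tangent directions to a multiplier is Lusternik's classical argument [7]. Theorem 2.1 is Theorem 2.1 of [1] without assumption (1.3). Two points should be noted in comparing the statements.

First, formula (2.3) is printed in [1] with $l(Px)$ on the right. This is a misprint, as the example $X=Y=\mathbb R$, $x_0=0$, $Px=e^x-1$, $F(x)=x$ shows. The identity derived in the proof there is our (2.3). To write the Lagrange function with a plus sign, as in [1], one replaces $l$ by $-l$.

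Second, [1] introduces (a) with a seminorm $\|\cdot\|_k$ and then sets $k=0$ for the theorem and its proof. We have kept this convention, which both proofs use through the linearity of $B_0$. Any other $k$ for which $B_k$ is linear serves equally well. Indeed, estimate (4) below then holds for $\|\cdot\|_k$, with $k+p(k)$ in place of $p$ and a different constant. Neither proof treats an index $k$ for which $B_k$ is an arbitrary function as in (ii).

A multiplier rule in Fréchet spaces under different assumptions, including a split kernel and a condition of Palais–Smale type, is given by Eftekharinasab [4].

## Appendix

Starting from a point $z\in U_0$, consider the iteration
$$x_1=z,\qquad x_{n+1}=x_n+\frac{h(x_n)}{n+1}\quad(n=1,2,\dots).\tag{1}$$

**THEOREM 1.** *Let $P$ be as in Section* 1, *assume* (i)–(iii), *and put $K=Ce^{C_p}$. If*
$$\|z-x_0\|_0+K\|Pz\|_p<r,$$
*then the iterates* (1) *remain in $U_0$ and converge to a point $z^*$ with*
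$$Pz^*=0,\qquad \|z^*-z\|_0\le K\|Pz\|_p .$$

*Proof.* Put $\delta_n=1/(n(n+1))$, so that $\sum_{n\ge1}\delta_n=1$.

Suppose that $x_n$ and $x_{n+1}$ lie in the convex set $U_0$. With $\varepsilon=1/(n+1)$ and $h=h(x_n)$, Taylor's formula and (i) give
$$Px_{n+1}=(1-\varepsilon)Px_n+\int_0^\varepsilon(\varepsilon-t)\,P''(x_n+th)(h,h)\,dt .$$
By (1.2), the $i$-th seminorm of the integral is at most $C_i\varepsilon^2\|Px_n\|_i$. Multiplying by $n+1$, we find
$$(n+1)\|Px_{n+1}\|_i\le(1+C_i\delta_n)\,n\|Px_n\|_i\qquad\text{for every } i.\tag{2}$$

Now let $x_1,\dots,x_N\in U_0$, as is the case for $N=1$. Since $\prod_n(1+C_i\delta_n)\le e^{C_i}$, inequality (2) yields, for $n\le N$ and every $i$,
$$\|Px_n\|_i\le a_i/n,\qquad\text{where } a_i=e^{C_i}\|Pz\|_i.\tag{3}$$
Then (1.1) with $k=0$ gives
$$\|x_{N+1}-z\|_0\le\sum_{n=1}^N\frac{C\|Px_n\|_p}{n+1}\le Ca_p\sum_{n=1}^N\delta_n\le K\|Pz\|_p,\tag{4}$$
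so $x_{N+1}\in U_0$. By induction, all the iterates lie in $U_0$, and (3) and (4) hold for all $n$ and $N$.

Finally, fix $k$ and write $a=a_{k+p(k)}$. The function $u\mapsto B_k(a/u)/u$ is nonincreasing, so (1.1) and (3) imply
$$\sum_{n=2}^\infty\|x_{n+1}-x_n\|_k\le\sum_{n=2}^\infty\frac{B_k(a/n)}{n}\le\int_1^\infty\frac{B_k(a/u)}{u}\,du=\int_0^a\frac{B_k(s)}{s}\,ds<\infty .$$
The sequence $(x_n)$ is therefore Cauchy in every seminorm and has a limit $z^*\in X$. By (3) and the continuity of $P$ we have $Pz^*=0$. Passing to the limit in (4) gives the bound on $\|z^*-z\|_0$. ∎

The closest earlier result is Altman's Theorem 4.1 of [2], which we cite as it is restated in the Appendix of [1]. Hypotheses (i)–(iii), including the integral condition on $B_k$, and the use of a damped Newton iteration are his. His step lengths are $\min(1,q/\max_{i\le n}C_i)$ with $0<q<1$, and (1.3) makes their sum diverge. Step lengths of order $1/n$ are borrowed from stochastic approximation, where they go back to Robbins and Monro [8]. Recursions akin to (2) were studied in that setting by Chung [3]. What is added here is the observation that such steps serve all the seminorms at once, however fast the $C_i$ grow.

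Solutions with a bound like that of Theorem 1 are also obtained by Ekeland [5, Corollary 1] and by Ivanov and Zlateva [6, Theorem 8], using methods of variational analysis. Those results need no second derivative. They do require the linearized equation to be solvable for every right-hand side, with linear estimates in all seminorms, which is not assumed in (i)–(iii).

## References

[1] M. Altman, *The Lagrange multipliers theorem for locally convex metric spaces*, Banach Center Publ. 13 (1984), 701–705.

[2] —, *An inverse function theorem for Fréchet spaces*, Banach Center Publ. 13 (1984), 683–699.

[3] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist. 25 (1954), 463–483.

[4] K. Eftekharinasab, *Global implicit function theorems and critical point theory in Fréchet spaces*, arXiv:2404.00286.

[5] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire 28 (2011), 91–105; cited with the numbering of arXiv:1011.1288.

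[6] M. Ivanov and N. Zlateva, *Surjectivity in Fréchet spaces*, arXiv:1805.07055.

[7] L. A. Lusternik and V. I. Sobolev, *Elements of Functional Analysis*, Moscow 1951.

[8] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. 22 (1951), 400–407.

[9] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York 1991.
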